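# A Short Proof of the Regret Bound for Adaptive Re-Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret guarantee for AdaReP, a model predictive controller that reuses a plan until the observed state departs from it by more than an adaptive threshold. The existing analysis squares the error at each step and needs an extra assumption to control the resulting mixed term. We give a short, self-contained proof in which the estimates stay linear until one Euclidean norm is taken at the end. The mixed term and the extra assumption both disappear. The printed theorem needs a correction: it discounts forecast errors as though every plan were fresh, and a scalar example shows that it is false in that form. Our proof gives the printed conclusion whenever that discounting is valid. In general, it gives the same conclusion with the discounting measured from the time an action is executed.

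## 1 Introduction

Model predictive control (MPC) with a learned model is expensive when a new plan is computed at every step. Event-triggered control saves computation by updating only when a monitored error becomes large (Heemels et al., 2012). AdaReP applies this idea with a threshold that shrinks as the estimated sensitivity and the observed prediction error grow. Its main guarantee is Theorem C.7 of the manuscript [AdaReP], which we call *the source*. The bound reappears as Theorem 2 of the revised version (Cheng et al., 2026). Musavi et al. (2026) study a related scheduling problem for Markov decision processes.

The source follows the perturbation pipeline of Lin et al. (2021, 2022) and imports two lemmas from those papers. It expands the squared per-step error into a prediction term, a threshold term and a mixed term. To bound the mixed term, it assumes a *lower* bound on the effect of forecast errors. The revised version also estimates the mixed term separately, in its equation (8).

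The **key idea** here is to postpone squaring. The distance to the optimal trajectory is at most a convolution of the one-step errors. In the maximum norm, this keeps the state in the region where the assumptions hold. In the Euclidean norm, it bounds the regret, and the triangle inequality separates prediction error from threshold error.

Several ingredients are borrowed. Telescoping over clairvoyant trajectories is due to Lin et al. (2021, 2022). Splitting the action error into a state part and a parameter part, and using $xe^{-\alpha x}\le 1/(e\alpha)$, come from the source. The gradient bound for non-negative smooth functions is standard (see Srebro et al., 2010). We rely on no lemma from these papers.

The paper makes three contributions:

- We prove the adaptive bound from one elementary lemma, without the lower perturbation bound and without the term in $1/\alpha_\delta$ (Theorem A.2).
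- We show that the printed statement is false, so a correction cannot be avoided (Proposition A.3).
- We use the same lemma to cover plans that are executed to their last step (Theorem A.4).

## 2 Preliminaries

**Model Predictive Control.** The system evolves by $x_{t+1}=g_t(x_t,u_t;\xi_t^*)$ from a given $x_0$. A trajectory costs
$$\sum_{t=0}^{T-1}f_t(x_t,u_t;\xi_t^*)+F_T(x_T;\xi_T^*).$$
We omit parameters when they take their true values $\xi^*$. At time $p$ the controller has forecasts $\xi_{p+\tau|p}$, with errors $\rho_{p,\tau}=\|\xi_{p+\tau|p}-\xi^*_{p+\tau}\|$. We set $\rho_{p,\tau}=0$ if $p+\tau>T$.

**Definition 2.1** (Planning problem). *Let $\psi_t^h(z,\xi)$ be the cheapest trajectory on $[t,h]$ that starts at $z$ and obeys the dynamics and stage constraints with parameters $\xi_{t:h-1}$. If $h=T$, the terminal cost is $F_T(\cdot;\xi_T)$. If $h<T$, the entry $\xi_h$ is a state, called the pin, at which the trajectory must end.*

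As this notation presupposes, the problems considered have unique solutions. The principle of optimality then applies: a tail of a solution solves the remaining problem, and an initial segment solves the problem pinned at its endpoint.

**Adaptive Re-Planning.** At a planning time $p$, the controller $\mathsf{MPC}_{AR}$ solves the forecast problem on $[p,\min(p+k,T)]$ from $x_p$. If $p+k<T$, it uses a pin $\bar y_p$. It plans at time $0$, whenever its plan runs out, and whenever $x_t$ differs from the planned state by more than
$$\epsilon_t=\epsilon_0\exp(-\alpha_L\widehat L_t-\alpha_\delta\delta_t^o),\qquad t\ge1.$$
Here $\widehat L_t\ge0$ estimates the sensitivity and $\delta^o_t\ge0$ is the observed prediction error. Taking $\alpha_L=\alpha_\delta=0$ gives the fixed-threshold controller $\mathsf{MPC}_{k,\epsilon_0}$.

Let $[p(t),h(t)]$ be the window of the plan that supplies $u_t$, and let $y_t$ be that plan's state at time $t$. A fresh plan has $y_t=x_t$, so
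$$d_t:=\|x_t-y_t\|\quad\text{satisfies}\quad d_0=0,\qquad d_t\le\epsilon_t\quad(t\ge1).\tag{1}$$

**Measuring Control Performance.** The offline optimum $\mathsf{OPT}=(x_t^*,u_t^*)_t$ is $\psi_0^T(x_0,\xi^*)$. The regret of a controller is its cost minus $\mathrm{cost}(\mathsf{OPT})$.

## 3 Methodology

### 3.1 Theoretical Analysis

Table 1 summarizes the bounds. Appendix A gives the statements and Appendix B the proofs.

Table 1: Each bound has the form $O(\sqrt{\mathrm{cost}(\mathsf{OPT})\,M}+M)$. Here $L$ is the largest Lipschitz constant of the dynamics, and $E$ is the cumulative weighted prediction error.

| Algorithm | Reference | $M$ |
|:--|:--|:--|
| $\mathsf{MPC}_{k,\epsilon_0}$ | Source, Theorem C.6, as given in its Table 1 | $L^2(E+\epsilon_0E+\epsilon_0^2T)$ |
| $\mathsf{MPC}_{AR}$ | Source, Theorem C.7 | $L^2E+\frac{\epsilon_0}{\alpha_L^2}\left(\epsilon_0+\frac1{\alpha_\delta}\right)T$ |
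| Both | Theorems A.2 and A.4 | $L^2E+\epsilon_0^2\min\{L^2,\alpha_L^{-2}\}T$ |

Theorem C.7 claims the minimum of the first two rows. We read its entry "$\mathrm{Regret}(\mathsf{MPC}_{k,\epsilon_0})$" as the bound in the first row, since its proof compares upper bounds. For the same $E$, the last row is at most each of the other two.

### 3.2 Analysis and Discussions

**The weights in $E$ must age with the plan.** A forecast error $\tau$ steps ahead affects the current action with a decaying weight $q(\tau)$. Once the plan has been followed for $a$ steps, that error is only $\tau-a$ steps ahead, so its weight is $q(\tau-a)$. Equation (28) of the source keeps the weight $q(\tau)$. We state our theorem for any valid weights, so that it covers both choices.

**Bounded reuse recovers the printed error term.** Suppose $q(\tau)=H\gamma^\tau$ with $0<\gamma<1$, and $t-p(t)\le m$ throughout the run. Aging then multiplies $E$ by at most $\gamma^{-2m}$.

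**The guarantee does not depend on $\alpha_\delta$.** The proof uses only $\exp(-\alpha_\delta\delta_t^o)\le1$.

## 4 Conclusion

The regret bound for adaptive re-planning follows from one convolution estimate, read in two norms. Once forecast errors are weighted correctly, this gives a sharper bound than the source states and needs no lower perturbation bound.

## References

[AdaReP] *AdaReP: Plug-and-Play Acceleration for World Model Predictive Control using Adaptive Re-Planning.* Manuscript.

Y. Cheng, X. Ma, X. Wang, M. Yang, R. Su, H. Liu, X. Chen, S. Li, and Q. Li. AdaReP: Adaptive re-planning under model mismatch for neural world-model predictive control. arXiv:2606.23079, 2026.

W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada. An introduction to event-triggered and self-triggered control. *IEEE CDC*, 2012.

Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. *NeurIPS*, 2021. arXiv:2106.10497.

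Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman. Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. *NeurIPS*, 2022. arXiv:2210.12312.

N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer, and M. Ornik. When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972, 2026.

N. Srebro, K. Sridharan, and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

## A Theoretical Analysis

### A.1 Assumptions and Notations

We use three assumptions from the source's analysis.

- **Lipschitz Dynamics:** $\|g_t(x,u)-g_t(x,u')\|\le L_t\|u-u'\|$, where $L_t\ge1$. Put $L=\max_tL_t$.
- **Cost Regularity:** the true costs are non-negative and have $\ell$-Lipschitz gradients.
- **Calibration:** the estimate entering $\epsilon_t$ satisfies $\widehat L_t\ge\lambda L_t$ for a constant $\lambda>0$, as in equation (38a) of the source.

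The condition $L_t\ge1$ is implicit in the source. It assumes
$$\lambda L_t\|u\|\le\|g_t(x,u)-x\|\le L_t\|u\|,\tag{2}$$
which gives $g_t(x,0)=x$, and it also takes $g_t$ to be $L_t$-Lipschitz in $x$.

Fix radii $R_2\ge R_1>0$, and write $\mathcal B_t=\mathcal B(x_t^*,R_1)$ for the closed ball. A *reference problem* has the true parameters, a deadline $h$, and a fixed pin in $\mathcal B_h$ if $h<T$. The one with $h=T$ is called *clairvoyant*.

For the solution of a reference problem started from $z$ at time $t$, let $\pi_t(z)$ be the first action and $\Phi_t(z)=g_t(z,\pi_t(z))$ the next state. Let $S_n(t,z)$ be its state–action pair at time $n$, with no action when $n=h$. The norm of a pair is the larger of the norms of its entries.

### A.2 Perturbation Analysis

**Property A.1.** *There are non-negative sequences with $\sum_\tau q(\tau)\le C$ and $\sum_\tau q_3(\tau)\le C_3$ such that the following hold for $z,z'\in\mathcal B_t$.*

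*(a) Let $t<h\le\min(t+k,T)$. Let $\xi$ be admissible parameters and $\xi'$ the true ones, except that for $h<T$ their last entries are pins in $\mathcal B(x_h^*,R_2)$. Then the first actions satisfy*
$$\|\psi_t^h(z,\xi)_{v_t}-\psi_t^h(z,\xi')_{v_t}\|\le\sum_{s=t}^hq(s-t)\|\xi_s-\xi'_s\|.\tag{3}$$

*(b) For the clairvoyant problem and $n\ge t$,*
$$\|S_n(t,z)-S_n(t,z')\|\le q_3(n-t)\|z-z'\|.\tag{4}$$

These are bounds (10) and (11) of the source, with $q=(R_1+D_{x^*})q_1+q_2$, where $D_{x^*}$ bounds the optimal states. The source lists (3) only for full windows, but its proof applies it to the remaining window of a cached plan, as we do. The revised version states it without restricting the window. Taking $n=t$ in (4) shows that $1\le q_3(0)\le C_3$.

**Definition A.1** (Valid weights). *Non-negative weights $w_t(0),\dots,w_t(k)$ with sum at most $C$ are valid if (3) holds on $[t,h(t)]$ with $w_t(s-p(t))$ in place of $q(s-t)$. Given such weights, put*
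$$\eta_t=\sum_{\tau=0}^kw_t(\tau)\rho_{p(t),\tau}+2R_2\,w_t(k)\,\mathbf 1_{\{h(t)<T\}},\qquad E=\sum_{t<T}\eta_t^2.\tag{5}$$

By Cauchy–Schwarz,
$$E\le2C\sum_{t<T}\sum_{\tau<k}w_t(\tau)\rho_{p(t),\tau}^2+2\sum_{t<T}w_t(k)^2(\rho_{p(t),k}+2R_2)^2 .$$
Two choices of weights matter.

- The **aged weights** are $w_t(\tau)=q(\tau-t+p(t))$, with $q=0$ at negative arguments. They are always valid, by (3).
- The **printed weights** are $w_t=q$, whose validity the source takes for granted. Absorbing $\rho_{p,k}$ into the constant, as its equation (29c) does, they give $E=O(E_{\rm pr})$. Here $E_{\rm pr}$ is the source's error term,
$$E_{\rm pr}=\sum_{\tau<k}q(\tau)\sum_t\rho_{p(t),\tau}^2+q(k)^2T.$$

### A.3 Regret Analysis for $\mathsf{MPC}_{AR}$

We first bound the effect of small departures from an optimal feedback law.

**Lemma A.1** (Accumulation of errors). *Fix a reference problem with deadline $h$ that satisfies (4), and let $p\le t\le h$ and $\beta\ge0$. Suppose that*
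$$\|z_{s+1}-\Phi_s(z_s)\|\le\beta_s\le\beta\qquad(p\le s<t),$$
*and that the states of the solution from $(p,z_p)$ lie within $R_1-C_3\beta$ of those of $\mathsf{OPT}$. Then*
$$\|S_n(t,z_t)-S_n(p,z_p)\|\le\sum_{s=p}^{t-1}q_3(n-1-s)\beta_s\qquad(t\le n\le h).\tag{6}$$

This yields the main theorem.

**Theorem A.2** (Regret bound for $\mathsf{MPC}_{AR}$). *Let the assumptions of Appendix A.1 and Property A.1 hold, and fix valid weights. Suppose that every pin $\bar y_p$ lies in $\mathcal B(x_{p+k}^*,R_2)$. Let $\epsilon$ be an upper bound on the thresholds $\epsilon_t$, $t\ge1$, and suppose that*
$$2q_3(0)\epsilon+\eta_t\le\frac{R_1}{C_3L}\qquad(t<T).\tag{7}$$
*Then $x_t\in\mathcal B_t$ for all $t\le T$, and*
$$\mathrm{Regret}(\mathsf{MPC}_{AR})\le\sqrt{2\ell\,\mathrm{cost}(\mathsf{OPT})}\;\Delta+\frac\ell2\Delta^2,$$
*where*
$$\Delta=3C_3\left(L\sqrt E+q_3(0)\,\epsilon_0\min\left\{L,\frac1{e\lambda\alpha_L}\right\}\sqrt T\right).$$

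This is the last row of Table 1. When the printed weights are valid, it gives both conclusions of Theorem C.7: the state stays in $\mathcal B_t$, and the regret bound holds with $E_{\rm pr}$. The source's small-error condition is
$$q_3(0)\epsilon+\sum_{\tau=0}^kq(\tau)\rho_{t,\tau}+2R_2q(k)\le\frac{R_1}{C_3L}.\tag{8}$$
The extra factor $2$ on $\epsilon$ in (7) keeps the planned state $y_t$ where the perturbation bounds apply. The source uses them there without checking this. We may always take $\epsilon=\epsilon_0$. If $\lambda\alpha_L\ge\ln2$, we may take $\epsilon=\epsilon_0/2$, which cancels the factor.

The requirement that the weights be valid cannot be dropped.

**Proposition A.3** (The printed statement fails). *For every $T\ge7$ there is a scalar instance satisfying the hypotheses of the source's Theorem C.7, with constants independent of $T$, for which the printed bound is $O(T2^{-T})$. On this instance $\mathsf{MPC}_{AR}$ has regret greater than $3$, and $x_{T-1}\notin\mathcal B_{T-1}$.*

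At the last step of a pinned plan, the aged $\eta_t$ contains $2R_2q(1)$, which does not shrink as $k$ grows. Condition (7) therefore suits runs that discard pinned plans well before their deadlines. The following supplement removes this restriction when the pins are accurate.

**Theorem A.4** (Plans executed to the end). *In the setting of Theorem A.2, suppose that (4) also holds for pinned reference problems. (The source assumes it on all windows.) Replace $2R_2$ in (5) by $\sigma_{p(t)}$, where*
$$\sigma_p=\|\bar y_p-x^*_{p+k}\|+q_3(k)R_1,$$
*and replace the right side of (7) by $R_1/(2C_3^2L)$. Then the conclusions hold with $5C_3^2$ in place of $3C_3$.*

This condition holds for every replanning schedule once $k$ is large and the thresholds, forecast errors and pin errors are small.

## B Technical Proof

For a sequence $(\beta_s)$, write $(K\beta)_t=\sum_{s<t}q_3(t-1-s)\beta_s$. The map $K$ is a sum of shifts with coefficients $q_3(i)$. Its operator norm is therefore at most $C_3$ in both the maximum norm and the Euclidean norm.

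### B.1 Proof for $\mathsf{MPC}_{AR}$

*Proof of Lemma A.1.* We use induction on $t$, the case $t=p$ being trivial. Assume (6) for $t$, and take $n=t+1$. Since $q_3(0)\ge1$, both $\Phi_t(z_t)$ and $z_{t+1}$ lie within
$$\sum_{s=p}^{t}q_3(t-s)\beta_s\le C_3\beta$$
of the state in $S_{t+1}(p,z_p)$. Hence both lie in $\mathcal B_{t+1}$. For $n>t$, optimality gives $S_n(t,z_t)=S_n(t+1,\Phi_t(z_t))$, so (4) yields
$$\|S_n(t+1,z_{t+1})-S_n(t,z_t)\|\le q_3(n-1-t)\beta_t .$$
Adding this to (6) completes the induction. $\square$

*Proof of Theorem A.2.* Use the clairvoyant reference problem. Put $b_t=q_3(0)d_t+\eta_t$ and $\beta_t=L_tb_t$. By (1), (7) and $Lq_3(0)\ge1$,
$$C_3\beta_t\le R_1-C_3\epsilon.\tag{9}$$

**Step 1: the action error.** We show by induction that
$$\|u_t-\pi_t(x_t)\|\le b_t.\tag{10}$$
If this holds before time $t$, then $\|x_{s+1}-\Phi_s(x_s)\|\le\beta_s$ for $s<t$. The solution from $(0,x_0)$ is $\mathsf{OPT}$. By Lemma A.1 and (9), the solution from $(t,x_t)$ therefore stays within $R_1-C_3\epsilon$ of $\mathsf{OPT}$. As $d_t\le\epsilon$, we have $y_t\in\mathcal B_t$. By (4), the solution from $(t,y_t)$ stays within $R_1$ of $\mathsf{OPT}$.

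By optimality, $u_t$ and $\pi_t(y_t)$ are the first actions of two problems on $[t,h(t)]$ that both start at $y_t$. The first uses the forecasts made at $p(t)$, and the second uses the true parameters. If $h(t)<T$, their pins are $\bar y_{p(t)}$ and the state reached at time $h(t)$ by the clairvoyant solution from $y_t$. Both pins lie in $\mathcal B(x^*_{h(t)},R_2)$, so they are at most $2R_2$ apart. Validity of the weights and (4) now give
$$\|u_t-\pi_t(y_t)\|\le\eta_t,\qquad\|\pi_t(y_t)-\pi_t(x_t)\|\le q_3(0)d_t.$$
This proves (10).

**Step 2: the trajectory error.** Lemma A.1 with $n=t$, together with (10), gives
$$\|x_t-x_t^*\|\le(K\beta)_t\le R_1,\qquad\|u_t-u_t^*\|\le b_t+(K\beta)_t.$$
Stack all executed states and actions into one vector $W$, and those of $\mathsf{OPT}$ into $W^*$. Since $b_t\le\beta_t$, the triangle inequality gives
$$\|W-W^*\|_2\le(2C_3+1)\|\beta\|_2\le3C_3\left(L\sqrt E+q_3(0)\|(L_td_t)_t\|_2\right).\tag{11}$$
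By (1) and calibration,
$$L_td_t\le\epsilon_0L_te^{-\lambda\alpha_LL_t}\le\epsilon_0\min\{L,1/(e\lambda\alpha_L)\}.$$
Thus $\|W-W^*\|_2\le\Delta$.

**Step 3: the cost.** The total cost $J$ is a non-negative function of the stacked vector. It is $\ell$-smooth because its summands use disjoint coordinates. With $G=\nabla J(W^*)$,
$$0\le J(W^*-G/\ell)\le J(W^*)-\|G\|_2^2/(2\ell).$$
Hence $\|G\|_2\le\sqrt{2\ell\,\mathrm{cost}(\mathsf{OPT})}$. Smoothness gives $J(W)-J(W^*)\le\|G\|_2\Delta+\frac\ell2\Delta^2$, which is the claim. $\square$

### B.2 Proof for the Counterexample

*Proof of Proposition A.3.* We make the model of the dynamics exact, so that the trigger never fires, and make the first forecast of the terminal cost wrong.

**The instance.** Let $\mathrm{clip}(x,r)$ be the projection of $x$ onto $[-r,r]$, and put
$$g_t(x,u)=x+u+\mathrm{clip}(x,3|u|/5).$$
This map is $2$-Lipschitz in each variable and satisfies (2) with $L_t=2$ and $\lambda=1/5$.

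Start at $x_0=6$, and use the offsets $\tilde x_t=x_t-6(-1)^t$ and $\tilde u_t=u_t+18(-1)^t$. Impose the stage constraints $|\tilde x_t|,|\tilde u_t|\le3$. They imply $|x_t|\le9\le3|u_t|/5$, so on the feasible set
$$\tilde x_{t+1}=2\tilde x_t+\tilde u_t.$$
Take the convex, $6$-smooth costs $f_t=\tilde u_t^2$ and $F_T=3(\tilde x_T-\xi_T)^2$. The only uncertain parameter is $\xi_T\in[-2,2]$, whose true value is $0$. Thus $\mathsf{OPT}$ has zero offsets and zero cost. Let $R_1=R_2=1/2$.

**The perturbation bounds.** Consider a window of length $n\ge1$ with initial offset $|z|\le R_1$. Let $\zeta$ be the terminal parameter, or the offset of a pin with $|\zeta|\le R_2$. Counting time $j$ from the start of the window, the solution is
$$\tilde x_j=2^{-j}z+\theta(2^j-2^{-j}),\qquad\tilde u_j=\tfrac32\,2^{-j}(\theta-z),\tag{12}$$
where
$$\theta=2^{-n}\zeta\ \text{ for }F_T,\qquad\theta=\frac{\zeta-2^{-n}z}{2^n-2^{-n}}\ \text{ for a pin}.$$
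Indeed, (12) satisfies the linear dynamics and the stationarity conditions $\tilde u_j=2\tilde u_{j+1}$. It also satisfies the terminal condition, which is $\tilde u_{n-1}=-3(\tilde x_n-\zeta)$ or $\tilde x_n=\zeta$, respectively. In both cases $|\theta|\le2^{1-n}$, so the constraints hold. Strict convexity makes (12) the unique optimum.

Now $2^{-n}\le\partial_\zeta\theta\le\frac43\,2^{-n}$, and $\partial_z\theta$ is either $0$ or $-1/(4^n-1)$. Therefore
$$|\partial_\zeta\tilde u_j|\le2^{1-n},\qquad|\partial_z\tilde x_j|,\ |\partial_z\tilde u_j|\le2^{1-j},\qquad\partial_\zeta\tilde x_j\ge\tfrac34\,2^{1-n}\quad(j\ge1).$$
So the perturbation bounds hold on every window, for every action in it, with $q_1=0$, $q(\tau)=q_2(\tau)=q_3(\tau)=2^{1-\tau}$ and $C=C_3=4$. The last inequality is the source's lower perturbation bound with $\mu=3/4$. That bound can only concern $j\ge1$, since the initial state is fixed.

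**The run.** Take $k=T+1$, $\epsilon=\epsilon_0=2^{-T}$ and $\alpha_L=\alpha_\delta=1$. Let $\xi_{T|0}=2$, and let all later forecasts be exact. The left side of (8) is at most $7\cdot2^{-T}$ and its right side is $1/16$, so (8) holds.

The system follows the first plan exactly and never replans. By (12) with $z=0$ and $\theta=2^{1-T}$,
$$\tilde x_{T-1}=1-4^{1-T}>R_1,\qquad\tilde x_T=2(1-4^{-T})>1.$$
The regret therefore exceeds $3$. However, $\mathrm{cost}(\mathsf{OPT})=0$, and both $E_{\rm pr}$ and $\epsilon_0(\epsilon_0+1)T$ are $O(T2^{-T})$. $\square$

### B.3 Proof for Plans Executed to the End

*Proof of Theorem A.4.* We apply Lemma A.1 across plans and then within each plan. Define $b_t$ and $\beta_t$ as before, using the new $\eta_t$. Put $c=K\beta$ and $c'=K\big((c_{s+1})_s\big)$. The new small-error condition gives
$$c_t\le C_3\max_s\beta_s\le\frac{R_1}{2C_3}-\epsilon,\qquad c'_t\le\frac{R_1}2.$$

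Let $z_t$ be the state at time $t$ of the clairvoyant solution from $(p(t),x_{p(t)})$, and let $\Phi$ be the clairvoyant transition map. Then $z_{s+1}=\Phi_s(z_s)$ unless $s+1$ is a planning time. We prove by induction over planning times $p$ that
$$\|z_{s+1}-\Phi_s(z_s)\|\le c_{s+1}\qquad(s<p).\tag{13}$$

Assume (13) for $p$, and let $Z$ be the clairvoyant solution from $(p,x_p)$. By Lemma A.1, its pair $Z_n$ is within $c'_n\le R_1/2$ of that of $\mathsf{OPT}$ for all $n\ge p$.

Take the reference problem with deadline $h=h(p)$, pinned at the state $\zeta$ of $Z_h$ if $h<T$. Its solution from $x_p$ is the restriction of $Z$. Call its feedback law $\tilde\pi$. In the pinned case, (4) gives $\|\zeta-x_h^*\|\le q_3(k)R_1$, and hence $\|\bar y_p-\zeta\|\le\sigma_p$.

Let $p'$ be the next planning time, or $T$ if there is none. Let $p\le t\le p'$, and suppose that $\|u_s-\tilde\pi_s(x_s)\|\le b_s$ for $p\le s<t$. Lemma A.1 for this reference problem gives
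$$\|(x_t,\tilde\pi_t(x_t))-Z_t\|\le c_t,\tag{14}$$
with actions omitted if $t=h$. If $t<p'$, then $x_t$ and $y_t$ lie within $R_1/2+c_t+\epsilon\le R_1$ of $x_t^*$. Validity of the weights and (4) then give
$$\|u_t-\tilde\pi_t(x_t)\|\le\|u_t-\tilde\pi_t(y_t)\|+q_3(0)d_t\le b_t.$$
By induction, (14) holds up to $t=p'$. If $p'<T$, that last case extends (13) to $p'$.

We have shown that $\|x_t-x_t^*\|\le c_t+c_t'\le R_1$ and $\|u_t-u_t^*\|\le b_t+c_t+c'_t$. Consequently
$$\|W-W^*\|_2\le(1+2C_3+2C_3^2)\|\beta\|_2\le5C_3^2\|\beta\|_2.$$
The bound on $\|\beta\|_2$ and Step 3 of Appendix B.1 apply unchanged. $\square$

## C Limitations

We do not prove Theorem C.7 word for word, since Proposition A.3 refutes it. Theorem A.2 requires valid weights on the remaining window of each plan and has a factor $2$ in (7). The counterexample concerns the formulas printed in the source. We make no claim about the detailed error term in the appendix of the revised version.

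Calibration is indexed as in the source's proof. An online controller estimates sensitivity from the previous transition, for which (2) gives only $\widehat L_t\ge\lambda L_{t-1}$. Calibration then holds with $\lambda/\kappa$ provided $L_t\le\kappa L_{t-1}$, which covers constant $L_t$. Without calibration, Theorem A.2 still holds with $\Delta$ equal to the right side of (11).

Like the source's analysis, ours treats the planner as exact and takes the perturbation bounds as hypotheses.
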